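# Failure of Strong Convergence under Arbitrary Stepsizes for Gradient-Type Methods on the Split Common Fixed Point Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether the stepsize alone can make the basic iteration for the split common fixed point problem converge strongly to a solution, and we show that in general it cannot. We construct a split feasibility problem in $\ell^2$ with a unique solution such that, from every other initial point, the iterates stay at a positive distance from the solution. This holds for all nonnegative stepsizes, bounded or not, even with arbitrary nonnegative momentum. A second problem has the same property for stepsizes of either sign, without momentum, on a dense open set of initial points. As an application, we obtain a proximal mapping with a unique fixed point, none of whose nonconstant orbits converges in norm.

## 1. Introduction

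Let $H_1$ and $H_2$ be real Hilbert spaces and let $A:H_1\to H_2$ be bounded and linear. Given mappings $U:H_1\to H_1$ and $T:H_2\to H_2$ with fixed point sets $F(U)$ and $F(T)$, the split common fixed point problem (SCFP) asks for a point $x$ with

$$x\in F(U),\qquad Ax\in F(T). \tag{P1}$$

When $U=P_C$ and $T=P_Q$ are the projections onto closed convex sets, this is the split feasibility problem (SFP) of Censor and Elfving [1]:

$$x\in C,\qquad Ax\in Q. \tag{P2}$$

Two iterations underlie much of the work on these problems. The first is due to Censor and Segal [2], and for (P2) it is Byrne's CQ algorithm [3]:

$$x_{n+1}=U\left[x_n-\rho_nA^*(I-T)Ax_n\right]. \tag{1}$$

The second is due to Wang [4]:

$$x_{n+1}=x_n-\rho_nWx_n,\qquad W=(I-U)+A^*(I-T)A. \tag{2}$$

They coincide when $U=I$. Many rules have been proposed for the stepsize $\rho_n$, mainly to avoid computing $\|A\|$ [4–7]. For instance, Wang and Xu [6] took

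$$\rho_n=\frac{\tau_n}{\|Wx_n\|},\qquad \tau_n>0,\quad \sum_n\tau_n=\infty,\quad \sum_n\tau_n^2<\infty. \tag{3}$$

Cui, Ceng, and Wang [7] proved that (2)–(3) converges weakly to a solution of any consistent problem in which $U$ and $T$ are demicontractive and Lipschitz continuous and have the demiclosedness property. The other rules also give weak convergence. Strong convergence is usually obtained by changing the iteration, for example by adding an anchor [8]. One would like to know whether a better stepsize could make such a change unnecessary.

Counterexamples to strong convergence are known for averaged iterations (Genel and Lindenstrauss [9]), gradient flows (Baillon [10]), the proximal point algorithm (Güler [11]), and alternating projections (Hundal [12]; see also [13, 14]). Xu [15] deduced one for the CQ algorithm. Recent examples treat Cesàro means [16] and FISTA with arbitrary nonnegative momentum parameters [17].

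These examples follow specially chosen initial points, and they do not settle what a free choice of stepsizes can achieve. That freedom matters. The stepsizes (3) need not be bounded, long steps can accelerate gradient descent [18], and negative steps can make a divergent method converge [19]. In fact, on Hundal's hyperplane and cone, sufficiently long steps do make the CQ algorithm converge strongly (Remark 16).

In this paper we show that no stepsize rule succeeds on all problems, even a rule with complete knowledge of the problem. We also treat the iteration with memory

$$x_{n+1}=x_n-\sum_{i=0}^n\rho_{n,i}Wx_i. \tag{4}$$

With $\rho_{n,i}\ge0$, it includes the heavy ball method and Nesterov's method with any nonnegative parameters. Our main results are the following.

* There is an SFP in $\ell^2$, with unique solution $0$, for which every $x_0\neq0$ admits a constant $c(x_0)>0$ such that $\|x_n\|\ge c(x_0)$ for all $n$ and all nonnegative coefficients in (4) (Theorem 7).
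* For each $\varepsilon\in(0,1)$ there is an SFP in $\ell^2$, with unique solution $0$, for which (2) satisfies $\|x_n\|\ge(1-\varepsilon)\|x_0^+\|$ for all real stepsizes. Here $x_0^+$ is the positive part of $x_0$. When $C$ is replaced by the positive cone, the CQ algorithm satisfies $\|x_n\|\ge(1-\varepsilon)\|x_0\|$ for all $x_0\in C$ and all real stepsizes (Theorem 13).

To our knowledge, failure from every initial point other than the solution is new even for a constant stepsize.

We borrow from [10, 12, 13] the idea of moving mass slowly from each coordinate of $\ell^2$ to the next. The link between projections onto a hyperplane and a cone and proximal mappings appears in [14]. Since arbitrary stepsizes leave no particular orbit to estimate, our proofs instead construct convex barriers that no step can cross.

## 2. Preliminaries

Unless stated otherwise, $H$ is the real space $\ell^2$, with standard basis $e_1,e_2,\dots$ and coordinates $x(m)=\langle x,e_m\rangle$. The order and the parts $x^+=\max(x,0)$ and $x^-=\max(-x,0)$ are taken coordinatewise, and $H_+=\{x:x\ge0\}$. We write $\Pi_m$ for the projection onto the first $m$ coordinates and $d(x,K)$ for the distance from $x$ to $K$. The polar of a cone $K$ is $K^\circ=\{v:\langle v,x\rangle\le0\ \forall x\in K\}$. A function is *sublinear* if it is convex and positively homogeneous.

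**Definition 1.** Let $U$ be a self-mapping of a Hilbert space with $F(U)\ne\emptyset$.

(i) $U$ is *$k$-demicontractive*, where $k<1$, if $\|Ux-z\|^2\le\|x-z\|^2+k\|x-Ux\|^2$ for all $x$ and all $z\in F(U)$. For $k=-1$ it is called *firmly quasi-nonexpansive*.

(ii) $U$ has the *demiclosedness property* if $x_n\rightharpoonup x$ and $x_n-Ux_n\to0$ imply $x\in F(U)$.

**Lemma 2** (see [20]).

(i) *For a closed convex cone $K$, we have $d(x,K)^2+d(x,K^\circ)^2=\|x\|^2$.*

(ii) *The subdifferential at $y$ of a maximum of finitely many continuous convex functions is the convex hull of the subdifferentials of those that attain the maximum at $y$.*

(iii) *If $g:H\to\mathbb R$ is convex with $1$-Lipschitz gradient, then $h=(g^*-\frac12\|\cdot\|^2)^*$ is proper, lower semicontinuous, and convex, and $g(x)=\min_y\{h(y)+\frac12\|x-y\|^2\}$.*

Both of our main examples use the embedding

$$A:H\to H\times\mathbb R,\qquad Ax=(x,0). \tag{5}$$

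**Lemma 3.** *Let $\gamma:H\to[0,\infty]$ be lower semicontinuous and sublinear with $\gamma(0)=0$. Set*

$$Q=\{(y,t):\gamma(y)\le t\},\qquad g(x)=\tfrac12d(Ax,Q)^2,\qquad G=A^*(I-P_Q)A.$$

(i) *$Q$ is a closed convex cone, $\nabla g=G$, and $g(x)=\frac12\min_y\{\|x-y\|^2+\gamma(y)^2\}$. The minimizer is $y=x-Gx$, and $\|y\|\le\|x\|$. If $\gamma$ is finite and continuous, then $Gx\in\gamma(y)\,\partial\gamma(y)$.*

(ii) *Every convex $g\ge0$ that is positively homogeneous of degree two and has a $1$-Lipschitz gradient arises in this way.*

*Proof.* (i) The gradient of $\frac12d(\cdot,Q)^2$ is $I-P_Q$, so $\nabla g=G$. Minimizing $\|x-y\|^2+t^2$ over $t\ge\gamma(y)$ gives the formula for $g$ and shows that $P_QAx=(y,\gamma(y))$ for the minimizer $y$. Hence $Gx=x-y$ and $\|y\|\le\|P_QAx\|\le\|x\|$. The inclusion is the optimality condition.

(ii) Take $h$ from Lemma 2(iii), so that $h\ge g\ge0$. Conjugation preserves positive homogeneity of degree two, so $h$ has this property, and $h(0)=0$ by lower semicontinuity. The function $\gamma=\sqrt{2h}$ is nonnegative, lower semicontinuous, and positively homogeneous, and it has convex sublevel sets. It is therefore sublinear, and (i) applies. □

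## 3. The Case for Nonnegative Stepsizes

In this section we construct an SFP for which (4) fails from every nonzero initial point. We begin with a criterion that involves only the mapping $W$.

**Lemma 4.** *Let $M_j$ $(j\in\mathbb Z)$ be closed convex cones with $M_j\subseteq M_{j+1}$, and let $q_j\in(0,1]$ satisfy $\prod_{j\ge0}q_j>0$. Let $W:H\to H$. Suppose that each $x\ne0$ is assigned an index $j=j(x)$ such that*

$$Wx\in M_j,\qquad d(x,M_j)\ge q_j\|x\|. \tag{6}$$

*Then every sequence (4) with $x_0\ne0$ and $\rho_{n,i}\ge0$ satisfies*

$$\|x_n\|\ge\|x_0\|\prod_{j\ge j(x_0)}q_j>0\qquad(n\ge0).$$

*Proof.* If $w\in M_j$, then $M_j+w\subseteq M_j$, so

$$d(x-w,M_j)\ge d(x,M_j). \tag{7}$$

We show by induction that $x_0,\dots,x_n$ are nonzero and that $J_n=\max_{i\le n}j(x_i)$ satisfies

$$d(x_n,M_{J_n})\ge\|x_0\|\prod_{j=J_0}^{J_n}q_j. \tag{8}$$

For $n=0$ this is (6). Suppose it holds for $n$. The vector $\sum_{i\le n}\rho_{n,i}Wx_i$ lies in $M_{J_n}$, so (7) gives

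$$\|x_{n+1}\|\ge d(x_{n+1},M_{J_n})\ge d(x_n,M_{J_n})>0.$$

If $J_{n+1}=J_n$, this proves (8) for $n+1$. Otherwise $J_{n+1}=j(x_{n+1})>J_n$. Then (6) gives $d(x_{n+1},M_{J_{n+1}})\ge q_{J_{n+1}}\|x_{n+1}\|$, which again proves (8). The lemma follows because $\|x_n\|\ge d(x_n,M_{J_n})$. □

No condition is imposed on $q_j$ as $j\to-\infty$. This is what will allow us to cover every initial point.

We now define a family of cones that shrinks from $H_+$ to $\{0\}$. Write $t\ge0$ as $t=(m-1)\pi/2+\omega$, with $m\ge1$ an integer and $0\le\omega<\pi/2$. Set

$$\begin{aligned}\nu_t&=(\sin\omega)e_m-(\cos\omega)e_{m+1},\\ K_t&=\{x\in H_+:\ x(i)=0\text{ for }i<m,\ \langle\nu_t,x\rangle\le0\},\end{aligned} \tag{9}$$

and let $d_t(x)=d(x,K_t)$. Taking $\omega=\pi/2$ in this description gives the cone $K_{m\pi/2}$.

**Lemma 5.** *The cones $K_t$ decrease with $t$, $K_0=H_+$, and $\bigcap_tK_t=\{0\}$. Moreover,*

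$$d_t(x)\le d_s(x)+(t-s)\|x\|\qquad(0\le s\le t,\ x\in H). \tag{10}$$

*Proof.* For $x\in H_+$, the last condition in (9) says that $(x(m),x(m+1))$ is zero or has polar angle in $[\omega,\pi/2]$. This gives the first assertions.

Suppose that $s$ and $t$ lie in the same interval $[(m-1)\pi/2,m\pi/2]$, and let $z\in K_s$. Rotating $(z(m),z(m+1))$ through an angle at most $t-s$ gives a point $z'\in K_t$ with $\|z'\|=\|z\|$ and $\|z'-z\|\le(t-s)\|z\|$. Successive rotations give such a point for arbitrary $s\le t$. Applying this to $z=P_{K_s}x$, for which $\|z\|\le\|x\|$, yields (10). □

Next we define the problem. Let

$$\sigma(v)=\sum_{m\ge1}8^{-m}\left[v(m)+\big(v(m)-v(m+1)\big)^+\right].$$

This function is continuous and sublinear, and $0\le\sigma(v)\le\|v\|$ on $H_+$. Set

$$V=\{v\in H_+:\|v\|+\sigma(v)\le1\},\qquad\gamma_0(y)=\max_{v\in V}\langle-y,v\rangle.$$

The set $V$ is closed, convex, and bounded. The maximum of $\langle-y,\cdot\rangle$ over $\{v\in H_+:\|v\|\le1\}$ is $\|y^-\|=d_0(y)$, so

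$$\tfrac12d_0\le\gamma_0\le d_0. \tag{11}$$

Put $t_0=0$ and $\lambda_0=1$. For $j\ge1$, put

$$\alpha_j=\frac1{8j},\qquad t_j=t_{j-1}+\alpha_j,\qquad\lambda_j=\lambda_{j-1}\alpha_j,\qquad\gamma_j=\lambda_jd_{t_j}.$$

With $A$ as in (5), define

$$\gamma=\sup_{j\ge0}\gamma_j,\qquad Q=\{(y,t):\gamma(y)\le t\},\qquad W=A^*(I-P_Q)A. \tag{12}$$

The function $\gamma$ is sublinear and $1$-Lipschitz. Since $t_j\to\infty$, Lemma 5 shows that it vanishes only at $0$.

It remains to specify the barriers. Divide each interval $[(m-1)\pi/2,m\pi/2]$ into finitely many intervals of length at most $8^{-m}/20$, and list all their endpoints as $0=s_1<s_2<\cdots$. Set

$$M_j=K_{t_j}^\circ\quad(j\ge0),\qquad M_{-i}=-K_{s_i}\quad(i\ge1).$$

These cones increase with the index, and $M_{-1}=M_0=-H_+$. Finally, set

$$q_j=\Big(1-\frac1{4j^2}\Big)^{1/2}\quad(j\ge1),\qquad q_0=\frac12,\qquad q_{-i}=\frac{8^{-m}}{20}\quad(i\ge1),$$

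where in the last formula $m$ is determined by $(m-1)\pi/2\le s_i<m\pi/2$. Clearly $\prod_{j\ge0}q_j>0$.

**Lemma 6.** *For the mapping $W$ in (12) and every $x\ne0$, condition (6) holds for some $j\in\mathbb Z$.*

*Proof.* Let $y=x-Wx$ and $c=\gamma(y)$. By Lemma 3,

$$Wx\in c\,\partial\gamma(y),\qquad\|Wx\|\le c,\qquad\|y\|\le\|x\|.$$

If $y=0$, then $Wx=0$ and hence $x=0$. Thus $y\ne0$ and $c>0$. Since $\gamma_j\le\lambda_j\|\cdot\|$ and $\lambda_j\to0$, the function $\gamma$ agrees near $y$ with a maximum of finitely many $\gamma_j$. Let $j$ be the largest index with $\gamma_j(y)=c$.

Each $\gamma_i$ is sublinear and vanishes on $K_{t_i}$, so its subgradients lie in $M_i$. Lemma 2(ii) therefore gives $Wx\in M_j$. We distinguish three cases.

*Case 1: $j\ge1$.* Using (11) when $j=1$, we have

$$\tfrac12\lambda_{j-1}d_{t_{j-1}}(y)\le\gamma_{j-1}(y)\le\gamma_j(y)=c\le\lambda_j\|x\|.$$

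Hence $d_{t_{j-1}}(y)\le2\alpha_j\|x\|$, and (10) gives $d_{t_j}(y)\le3\alpha_j\|x\|$. Also $\|x-y\|\le c\le\alpha_j\|x\|$. It follows that $d_{t_j}(x)\le4\alpha_j\|x\|=\|x\|/(2j)$. By Lemma 2(i), $d(x,M_j)\ge q_j\|x\|$.

*Case 2: $j=0$ and $c\le\|x\|/4$.* By (11),

$$d_0(x)\le d_0(y)+\|Wx\|\le3c\le\tfrac34\|x\|.$$

Lemma 2(i) gives $d(x,M_0)\ge\frac12\|x\|$.

*Case 3: $j=0$ and $c>\|x\|/4$.* Here we verify (6) with a negative index. Since $\partial\gamma(y)=\partial\gamma_0(y)$, we have $Wx=-cv$ for some $v\in V$ with $\langle-y,v\rangle=c$. In particular, $v\ne0$. By the definition of $\gamma_0$, the convex function

$$\Lambda(w)=c\big(\|w\|+\sigma(w)\big)+\langle y,w\rangle$$

is nonnegative on $H_+$. Also $\Lambda(v)\le0$, so $v$ minimizes $\Lambda$ on $H_+$.

Let $m$ be the first index with $v(m)>0$. Let $\omega\in[0,\pi/2)$ be the polar angle of $(v(m),v(m+1))$, and let $t=(m-1)\pi/2+\omega$. Then $v\in K_t$ and $\langle v,\nu_t\rangle=0$. Moreover, $v-\eta\nu_t\in H_+$ for small $\eta>0$.

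Consider the brackets in the definition of $\sigma$ as we move from $v$ in the direction $-\nu_t$.

* The $(m-1)$st bracket, if present, remains zero.
* The $m$th has one-sided derivative $-\sin\omega$ if $\omega\ge\pi/4$, and $-2\sin\omega-\cos\omega$ otherwise. In either case this is at most $-1/\sqrt2$.
* The $(m+1)$st has one-sided derivative at most $2$.

The other brackets do not change. Therefore

$$\sigma'(v;-\nu_t)\le8^{-m}\Big(-\frac1{\sqrt2}+\frac14\Big)\le-\frac25\,8^{-m}.$$

The norm has derivative zero in this direction, so $\Lambda'(v;-\nu_t)\ge0$ yields $\langle-y,\nu_t\rangle\ge\frac25c\,8^{-m}$. Since $\nu_t$ is a unit vector in $K_t^\circ$ and $x=y-cv$, we obtain

$$d_t(-x)\ge\langle-x,\nu_t\rangle=\langle-y,\nu_t\rangle\ge\frac{8^{-m}}{10}\|x\|.$$

Choose $i$ with $s_i\le t<s_{i+1}$. Then $Wx=-cv\in M_{-i}$, and by (10),

$$d(x,M_{-i})=d_{s_i}(-x)\ge d_t(-x)-(t-s_i)\|x\|\ge\frac{8^{-m}}{20}\|x\|=q_{-i}\|x\|.$$

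This completes the proof. □

**Theorem 7.** *Let $C=H$, and let $A$, $Q$, and $W$ be given by (5) and (12). Then $0$ is the only solution of (P2). For every $x_0\ne0$ there is $c(x_0)>0$ such that*

$$\|x_n\|\ge c(x_0)\qquad(n\ge0)$$

*for every sequence generated by (4) with $\rho_{n,i}\ge0$. In particular, this holds for (1) and (2) with arbitrary nonnegative stepsizes.*

*Proof.* We have $Ax\in Q$ if and only if $\gamma(x)=0$, that is, $x=0$. Since $P_C=I$, the mapping $W$ in (12) is the one in (2), and (1) coincides with (2). The bound follows from Lemmas 4 and 6. □

**Remark 8.** The mappings $U=I$ and $T=P_Q$ satisfy the assumptions of [7, Theorem 9], so with the stepsizes (3) the iterates converge weakly to $0$. Also, every infinite-dimensional real Hilbert space is an orthogonal sum of copies of $\ell^2$. Taking the corresponding sum of copies of our problem, and applying Theorem 7 to a nonzero component of $x_0$, gives the same conclusion in any such space.

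## 4. The Case for Real Stepsizes

Inequality (7) gives no protection against negative steps. We now look for a function that cannot decrease in either direction along the line through $x$ parallel to $Wx$. For the broad class of mappings considered in [7], a quadratic function suffices.

**Proposition 9.** *Let $\varepsilon\in(0,1)$. On a separable Hilbert space there is a Lipschitz continuous, firmly quasi-nonexpansive mapping $U$, with the demiclosedness property and with $F(U)=\{0\}$, such that (2) with $T=A=I$ satisfies $\|x_n\|\ge(1-\varepsilon)\|x_0\|$ for all $x_0$ and all real stepsizes.*

*Proof.* Let $R=(1-\varepsilon)^{-2}$, and let $B$ be multiplication by the variable on $L^2[1,R]$. Then $I\le B\le RI$, and $B$ has no eigenvectors. Put $U0=0$ and

$$Ux=\theta(x)Bx,\qquad\theta(x)=\frac{\langle x,Bx\rangle}{\|Bx\|^2}\in[1/R,1]\qquad(x\ne0).$$

This is the projection of $x$ onto the line $\mathbb RBx$. Hence $F(U)=\{0\}$ and $\|Ux\|^2=\|x\|^2-\|x-Ux\|^2$. The mapping $U$ is positively homogeneous and continuous, and its derivative is bounded on the unit sphere. It is therefore Lipschitz continuous.

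Suppose that $z_n\rightharpoonup z\neq 0$ and $z_n-Uz_n\to0$. Along a subsequence, $\theta(z_n)\to\theta>0$. Then $z=\theta Bz$, which is impossible. This proves demiclosedness.

Finally, $Wx=x-Ux$ is orthogonal to $Bx$, so

$$\langle Bx_{n+1},x_{n+1}\rangle=\langle Bx_n,x_n\rangle+\rho_n^2\langle BWx_n,Wx_n\rangle\ge\langle Bx_n,x_n\rangle.$$

Thus $R\|x_n\|^2\ge\|x_0\|^2$. □

For an SFP, $W$ must be the gradient of a convex function, and more work is needed. We start in the plane, with two orthogonal families of logarithmic spirals. For $\kappa\in(0,1]$ and $\omega\in[0,\pi/2]$, let

$$a(\omega)=e^{-\omega/\kappa}(\sin\omega,-\cos\omega),\qquad b(\omega)=e^{\kappa(\omega-\pi/2)}(\cos\omega,\sin\omega).$$

These vectors are orthogonal and have norm at most $1$. For $r\ge0$ and $s\in\mathbb R$, define

$$E(r,s)=\max_{\omega}\langle a(\omega),(r,s)\rangle,\qquad N(r,s)=\max_{\omega}\langle b(\omega),(r,s)\rangle. \tag{13}$$

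Extend $E$ to $\mathbb R^2$ by $E(r,s)=E(r^+,s)$. For a nonnegative sublinear function $f$, we use the convention that $\nabla f=0$ wherever $f=0$.

**Lemma 10.**

(i) *For $r\ge0$ and $(r,s)\ne0$, the two maxima in (13) have the same unique maximizer $\omega(r,s)$. It equals $0$ if $s\le-\kappa r$, and it equals $\pi/2$ if $r\le\kappa s$.*

(ii) *$N$ is nondecreasing in each variable, and*

$$e^{-\kappa\pi/2}\sqrt{r^2+(s^+)^2}\le N(r,s)\le\sqrt{r^2+(s^+)^2}.$$

(iii) *$E$ is sublinear and $1$-Lipschitz, and $0\le E(r,s)\le r^++s^-$. It vanishes exactly when $r\le0\le s$.*

(iv) *Where $E>0$, it is differentiable with $\nabla E(r,s)=a(\omega(r^+,s))$. The mapping $E\nabla E$ is Lipschitz continuous on $\mathbb R^2$.*

*Proof.* (i) Let $\vartheta\in[-\pi/2,\pi/2]$ be the polar angle of $(r,s)$, and let $\delta=\arctan\kappa$. The derivatives with respect to $\omega$ of both inner products in (13) are positive multiples of $\sin(\vartheta+\delta-\omega)$. Since $|\vartheta+\delta-\omega|<\pi$, both maxima are attained only at the point of $[0,\pi/2]$ nearest to $\vartheta+\delta$.

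(ii) The entries of $b(\omega)$ are nonnegative, and the maximum of $r\cos\omega+s\sin\omega$ on $[0,\pi/2]$ is $\sqrt{r^2+(s^+)^2}$.

(iii) The first entry of $a(\omega)$ is nonnegative, so each function $\langle a(\omega),(r^+,s)\rangle$ is sublinear and $1$-Lipschitz. Each is at most $r^++s^-$. Taking $\omega=0$ and $\omega=\pi/2$ gives $E\ge\max(-s,e^{-\pi/(2\kappa)}r^+)$. These bounds determine the zero set.

(iv) For $r>0$, the formula follows from uniqueness of the maximizer. On the open set $\{s<-\kappa r^+\}$ we have $E=-s$, so it holds there too. These two sets cover $\{E>0\}$.

On the unit circle, $E$ is positive precisely for polar angles in $(-\pi,\pi/2)$. On that arc, $\nabla E$ is a bounded Lipschitz function of the angle by the proof of (i). Hence $E\nabla E$ is Lipschitz on the circle and, being positively homogeneous, on the plane. □

We shall combine infinitely many copies of $E$. The next lemma gives a smooth substitute for their maximum, in which a term below half the maximum contributes nothing to the gradient.

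**Lemma 11.** *For $m\ge0$, let $f_m:H\to[0,\infty)$ be sublinear, $1$-Lipschitz, and differentiable where positive. Suppose that $f_m\nabla f_m$ is $L_m$-Lipschitz, and let $0<\mu_m\le2^{-m}/(1+L_m)$. Let $t(x)\ge0$ be the unique solution of*

$$t=\sum_{m\ge0}(\mu_mf_m(x)-t)^+, \tag{14}$$

*and put*

$$w_m(x)=(\mu_mf_m(x)-t(x))^+,\qquad g(x)=\frac12t(x)^2+\frac12\sum_{m\ge0}w_m(x)^2.$$

*Then $t(x)\ge\frac12\sup_m\mu_mf_m(x)$. The function $g$ is convex and positively homogeneous of degree two, and it has the $6$-Lipschitz gradient*

$$\nabla g(x)=\sum_{m\ge0}\mu_mw_m(x)\nabla f_m(x). \tag{15}$$

*Proof.* The right side of (14) is finite, nonnegative, continuous, and nonincreasing in $t\ge0$. Hence $t(x)$ is well defined and positively homogeneous. Equation (14) also gives $t(x)\ge\mu_mf_m(x)-t(x)$ for each $m$.

If $t(x)>t(z)+\|x-z\|$, then $w_m(x)\le w_m(z)$ for every $m$, and summing gives the contradiction $t(x)\le t(z)$. Thus $t$ is $1$-Lipschitz and each $w_m$ is $2$-Lipschitz. Since $0\le w_m\le f_m$,

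$$\begin{aligned}\|w_m(x)\nabla f_m(x)-w_m(z)\nabla f_m(z)\|&\le2\|x-z\|+f_m(z)\|\nabla f_m(x)-\nabla f_m(z)\|\\&\le(3+L_m)\|x-z\|.\end{aligned}$$

So the right side of (15), which we denote by $Dx$, is $6$-Lipschitz. By convexity,

$$\begin{aligned}\tfrac12w_m(z)^2&\ge\tfrac12w_m(x)^2+w_m(x)\big[\mu_m\langle\nabla f_m(x),z-x\rangle-(t(z)-t(x))\big],\\ \tfrac12t(z)^2&\ge\tfrac12t(x)^2+t(x)(t(z)-t(x)).\end{aligned}$$

Summing and using (14), we get $g(z)\ge g(x)+\langle Dx,z-x\rangle$. Hence $g$ is convex. Interchanging $x$ and $z$ gives

$$0\le g(z)-g(x)-\langle Dx,z-x\rangle\le6\|z-x\|^2,$$

so $\nabla g=D$. □

**Lemma 12.** *For each $\varepsilon\in(0,1)$ there are functions $g,\phi:H\to[0,\infty)$ with the following properties.*

(i) *$g$ is convex and positively homogeneous of degree two, has a $6$-Lipschitz gradient, and vanishes only at $0$.*

(ii) *$\phi$ is order preserving, and $(1-\varepsilon)\|x^+\|\le\phi(x)\le\|x^+\|$.*

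(iii) *$\phi(x-\rho\nabla g(x))\ge\phi(x)$ for all $x\in H$ and $\rho\in\mathbb R$.*

*Proof.* Choose $\kappa_m\in(0,1]$ with $\exp(-\frac\pi2\sum_{m\ge1}\kappa_m)\ge1-\varepsilon$. Let $a_m,b_m,E_m,N_m,\omega_m$ be the planar objects for $\kappa=\kappa_m$, and set $\omega_m(0,0)=0$.

*Step 1: construction of $\phi$.* Define

$$\phi_1(x)=x(1)^+,\qquad\phi_{m+1}(x)=N_m\big(\phi_m(x),x(m+1)\big),\qquad\phi=\limsup_m\phi_m.$$

Each $\phi_m$ is continuous, positively homogeneous, and order preserving, and it depends only on $\Pi_mx$. By Lemma 10(ii) and induction,

$$\exp\Big(-\frac\pi2\sum_{i<m}\kappa_i\Big)\|\Pi_mx^+\|\le\phi_m(x)\le\|\Pi_mx^+\|.$$

This proves (ii).

*Step 2: construction of $g$.* Let

$$f_0(x)=x(1)^-,\qquad f_m(x)=E_m\big(x(m),x(m+1)\big)\quad(m\ge1).$$

By Lemma 10, these functions satisfy the assumptions of Lemma 11 for some constants $L_m$. Their only common zero is $0$.

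Identify $\Pi_mH$ with $\mathbb R^m$, and define open cones $O_m\subset\mathbb R^m$ by

$$O_1=\{x:x(1)>0\},\qquad O_m=\{x:\phi_{m-1}(x)<\kappa_{m-1}x(m)\}\quad(m\ge2).$$

By Lemma 10(iii), the common zeros of $f_0,\dots,f_{m-1}$ in $\mathbb R^m$ form the ray $\mathbb R_+e_m$. Note that $e_m\in O_m$.

We choose the weights recursively, starting with $\mu_0=1/(1+L_0)$. Given $\mu_0,\dots,\mu_{m-1}$, compactness of the part of the unit sphere of $\mathbb R^m$ outside $O_m$ gives $c_m>0$ such that

$$\max_{i<m}\mu_if_i(x)\ge c_m\|\Pi_mx\|\qquad\text{whenever }\Pi_mx\notin O_m. \tag{16}$$

Put $\mu_m=\min\{c_m/4,\ 2^{-m}/(1+L_m)\}$, and let $g$ be given by Lemma 11. If $g(x)=0$, then $t(x)=0$, so all $f_m(x)$ vanish and $x=0$. This proves (i).

*Step 3: supporting vectors.* Fix $x$. Let $u_1=e_1$ if $x(1)>0$, and let $u_1=0$ otherwise. For $m\ge1$, define

$$u_{m+1}=\xi_mu_m+\eta_me_{m+1},\qquad(\xi_m,\eta_m)=b_m\big(\omega_m(\phi_m(x),x(m+1))\big).$$

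Since $\xi_m\ge0$ and $\xi_m^2+\eta_m^2\le1$, induction and (13) show that $u_m\in\Pi_mH$, that $\|u_m\|\le1$, and that

$$\langle u_m,x\rangle=\phi_m(x),\qquad\langle u_m,z\rangle\le\phi_m(z)\quad(z\in H). \tag{17}$$

*Step 4: orthogonality.* We claim that

$$w_m(x)>0\quad\Longrightarrow\quad\langle u_{m+1},\nabla f_m(x)\rangle=0. \tag{18}$$

For $m=0$, the hypothesis gives $x(1)<0$, so $u_1=0$. Now let $m\ge1$ and $w_m(x)>0$, so that $f_m(x)>0$.

Suppose first that $\Pi_mx\in O_m$. Then $\phi_m(x)=x(m)>0$ and $u_m=e_m$. For $m=1$ this is immediate, and for $m\ge2$ it follows from Lemma 10(i) and $b_{m-1}(\pi/2)=(0,1)$. Hence $u_{m+1}$ and $\nabla f_m(x)$ are supported on the coordinates $m$ and $m+1$. There they equal $b_m(\omega)$ and $a_m(\omega)$ for the same $\omega$, so they are orthogonal.

Suppose next that $\Pi_mx\notin O_m$. By Lemma 11 and (16),

$$\mu_mf_m(x)>t(x)\ge\tfrac12c_m\|\Pi_mx\|\ge2\mu_m\|\Pi_mx\|.$$

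On the other hand, $f_m(x)\le\|\Pi_mx\|+x(m+1)^-$. Therefore $x(m+1)<-\|\Pi_mx\|$. Both $x(m)^+$ and $\phi_m(x)$ are at most $\|\Pi_mx\|$, and $\kappa_m\le1$. Lemma 10(i) thus gives

$$\omega_m\big(x(m)^+,x(m+1)\big)=\omega_m\big(\phi_m(x),x(m+1)\big)=0.$$

So $\nabla f_m(x)=-e_{m+1}$, while $u_{m+1}$ is a multiple of $u_m\in\Pi_mH$. This proves (18).

*Step 5: proof of (iii).* For $p>m$, the vector $\Pi_{m+1}u_p$ is a multiple of $u_{m+1}$, and $\nabla f_m(x)\in\Pi_{m+1}H$. By (18), all terms with $m<p$ in (15) are orthogonal to $u_p$. Hence

$$|\langle u_p,\nabla g(x)\rangle|\le\|x\|\sum_{m\ge p}\mu_m\longrightarrow0\qquad(p\to\infty).$$

By (17),

$$\phi_p(x-\rho\nabla g(x))\ge\phi_p(x)-\rho\langle u_p,\nabla g(x)\rangle.$$

Taking upper limits gives (iii). □

**Theorem 13.** *Let $\varepsilon\in(0,1)$ and let $A$ be given by (5). There is a closed convex cone $Q\subset H\times\mathbb R$ with $A^{-1}(Q)=\{0\}$ such that every sequence satisfying*

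$$x_{n+1}\ge x_n-\rho_nA^*(I-P_Q)Ax_n,\qquad\rho_n\in\mathbb R, \tag{19}$$

*obeys $\|x_n^+\|\ge(1-\varepsilon)\|x_0^+\|$ for all $n$. In particular, the following hold for all real stepsizes.*

(i) *If $C=H$, then methods (1) and (2) stay at a positive distance from the unique solution $0$ for every $x_0$ in the dense open set $H\setminus(-H_+)$.*

(ii) *If $C=H_+$, then the CQ algorithm (1) satisfies $\|x_n\|\ge(1-\varepsilon)\|x_0\|$ for every $x_0\in C$.*

*Proof.* Take $g$ and $\phi$ from Lemma 12, and apply Lemma 3(ii) to $g/6$. This gives a cone $Q$ with $A^*(I-P_Q)A=\nabla g/6$ and $A^{-1}(Q)=g^{-1}(0)=\{0\}$. By Lemma 12(ii)–(iii), condition (19) implies $\phi(x_{n+1})\ge\phi(x_n)$. Consequently,

$$\|x_n^+\|\ge\phi(x_n)\ge\phi(x_0)\ge(1-\varepsilon)\|x_0^+\|.$$

In (i), equality holds in (19), and $-H_+$ is closed with empty interior in $\ell^2$. In (ii), condition (19) holds because $P_Cz=z^+\ge z$. □

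## 5. Applications to Gradient and Projection Methods

Since $W$ is a gradient in both split feasibility problems, our results apply to smooth convex minimization.

**Corollary 14.** *There is a convex function $g$ on $\ell^2$, with $1$-Lipschitz gradient and unique minimizer $0$, such that every $x_0\ne0$ admits $c(x_0)>0$ with the following property. For all $\rho_n,\beta_n\ge0$, and with $x_{-1}=x_0$, both the heavy ball method*

$$x_{n+1}=x_n+\beta_n(x_n-x_{n-1})-\rho_n\nabla g(x_n)$$

*and Nesterov's method*

$$y_n=x_n+\beta_n(x_n-x_{n-1}),\qquad x_{n+1}=y_n-\rho_n\nabla g(y_n)$$

*satisfy $\|x_n\|\ge c(x_0)$ for all $n$. The solution of $\dot x=-\nabla g(x)$, $x(0)=x_0$, obeys the same bound at all nonnegative times.*

*Proof.* Take $g=\frac12d(A\,\cdot,Q)^2$ with $Q$ from (12), so that $\nabla g=W$. By induction, the heavy ball increment $x_{n+1}-x_n$ is a nonpositive combination of $Wx_0,\dots,Wx_n$. Likewise, Nesterov's increment is a nonpositive combination of $Wy_0,\dots,Wy_n$, so the interlaced sequence $y_0,x_1,y_1,x_2,\dots$ has the form (4) with nonnegative coefficients. Theorem 7 applies in both cases. The flow is a limit of Euler approximations, each of which has the form (2). □

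Some asymmetry of $g$ is unavoidable: Bruck [21] proved that the gradient flow of an even convex function converges strongly.

**Corollary 15.** *Let $\gamma$ and $Q$ be given by (12), and let $Z=H\times\{0\}$.*

(i) *The proximal mapping of $\frac12\gamma^2$ has the unique fixed point $0$. Its orbit from every nonzero point converges weakly, but not strongly.*

(ii) *Alternating projections between the cone $Q$ and the hyperplane $Z$ fail to converge strongly from every nonzero point of $Z$.*

(iii) *Let $C$ be the reflection of $Q$ in $Z$, and consider (P2) in $H\times\mathbb R$ with the identity as linear mapping. Its only solution is $0$. From every nonzero point of $Z$, method (2) stays at a positive distance from $0$ for all nonnegative stepsizes.*

*Proof.* Let $W$ be as in (12). By Lemma 3, the proximal mapping is $I-W$. It is firmly nonexpansive and its only fixed point is $0$, so its orbits converge weakly to $0$ [20]. Moreover,

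$$P_ZP_Q(x,0)=(x-Wx,0),\qquad(I-P_C)(x,0)+(I-P_Q)(x,0)=(2Wx,0).$$

Finally, $(x,t)\in C\cap Q$ means $\gamma(x)\le-|t|$, which forces $(x,t)=0$. All three assertions now follow from Theorem 7. □

**Remark 16.** Failure for a constant stepsize does not imply failure for all stepsizes. Let $A=I$ and $Q=e^\perp$ with $\|e\|=1$. Let $C$ be a closed convex cone with $\langle e,z\rangle>0$ for $z\in C\setminus\{0\}$. Hundal's example [12] has this form.

A CQ step from $x\in C\setminus\{0\}$ gives $z_\lambda=P_C(x-\lambda e)$, where $\lambda=\rho\langle e,x\rangle$. Since $C$ is a cone,

$$\|z_\lambda\|^2+\lambda\langle e,z_\lambda\rangle=\langle x,z_\lambda\rangle.$$

As $\lambda\to\infty$, the points $z_\lambda$ remain bounded and $\langle e,z_\lambda\rangle\to0$, so $z_\lambda\rightharpoonup0$. The same identity then gives $z_\lambda\to0$. Thus sufficiently long steps halve the norm at every iteration.

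**Remark 17.** Theorem 7 allows memory and Theorem 13 allows negative coefficients. No counterexample among firmly nonexpansive mappings can allow both without restriction. Indeed, Halpern's iteration

$$x_{n+1}=\frac1{n+2}x_0+\frac{n+1}{n+2}(x_n-Wx_n)$$

converges strongly to a zero of $W$ whenever $I-W$ is nonexpansive and has a fixed point [22]. It has the form (4) with

$$\rho_{n,n}=\frac{n+1}{n+2},\qquad\rho_{n,i}=-\frac{i+1}{(n+1)(n+2)}\quad(i<n).$$

## 6. Conclusions

No stepsize rule makes methods (1) and (2) converge strongly to a solution of every consistent split feasibility problem. For nonnegative stepsizes, even with nonnegative memory, one problem defeats every rule from every initial point other than its solution. For real stepsizes without memory, a second problem does so on a dense open set of initial points.

We have not determined whether an SFP can defeat (2) for all real stepsizes and all such initial points at once; Proposition 9 achieves this for Lipschitz demicontractive mappings. The case of (4) with a bounded number of past residuals and coefficients of either sign also remains open here.
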